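# Visiting Orders for Weak Convergence of Extragradient Methods with Several Families of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an extragradient scheme in Hilbert space for a generalized equilibrium problem, a monotone variational inequality and the fixed point problems of $N$ families of nonexpansive mappings, assumed to have a common solution. One family is visited at each step, and the mappings used for each family satisfy the NST-condition (I). We determine exactly the visiting orders for which the scheme converges weakly for all such data: they are the orders that avoid a combinatorial pattern, which we call a carousel. For every order with a carousel, we construct a counterexample from proximal mappings of smooth convex functions with varying parameters. If the carousel is lacunary, the parameters can be constant, so weak convergence fails already for three fixed firmly nonexpansive mappings. For $N\ge3$, the set of orders that guarantee weak convergence is not Borel, whether the mappings vary or are fixed.

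**Key words.** Generalized equilibrium problem; Extragradient method; Nonexpansive mapping; Unrestricted product; Weak convergence.

**2020 Mathematics subject classification:** 47J25, 47H09, 03E15.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. Given $F:C\times C\to\mathbb R$ and $B:C\to H$, the *generalized equilibrium problem* asks for $x\in C$ with

$$F(x,y)+\langle Bx,y-x\rangle\ge0,\qquad\forall y\in C. \tag{1.1}$$

We write $GEP(C,F,B)$ for its solution set. The solution set of the variational inequality for $A:C\to H$ is $VI(C,A)=GEP(C,0,A)$.

To find a point of both sets that is also fixed by a family $\Gamma$ of nonexpansive mappings, Peng and Wong [16] considered the scheme

$$\begin{cases}x_1\in C,\\ F(u_n,y)+\langle Bx_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ y_n=P_C(u_n-\lambda_nAu_n),\qquad v_n=P_C(u_n-\lambda_nAy_n),\\ x_{n+1}=\beta_nx_n+(1-\beta_n)S_nv_n.\end{cases}\tag{1.2}$$

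They proved weak convergence when $\{S_n\}$ satisfies the NST-condition (I) of Nakajo, Shimoji and Takahashi [15] with $\Gamma$. This condition requires each late mapping $S_n$ to reflect the whole of $\Gamma$. Suppose instead that $\Gamma$ is divided into $\Gamma_1,\dots,\Gamma_N$ and that step $n$ deals only with $\Gamma_{i(n)}$. For which orders $i(1),i(2),\dots$ does weak convergence survive?

Even the case $x_{n+1}=T_{i(n)}x_n$, with fixed mappings $T_1,\dots,T_N$, has a long history. Amemiya and Ando [1] showed that every order works for linear orthogonal projections. Bregman [7] treated cyclic projections onto convex sets, and Browder [8] allowed orders in which each index returns with bounded gaps. Dye and Reich [10] showed that every order works for two mappings from a class containing the firmly nonexpansive ones, and for three metric projections. The extension to more mappings is recorded as open by Barshad, Gibali and Reich [2], and for projections by Borodin and Kopecká [6]. The examples of Hundal [11], Kopecká and Müller [13], and Kopecká and Paszkiewicz [14] diverge in norm but converge weakly.

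In this paper we give a necessary and sufficient condition on the order. If it has no *carousel* (Definition 2.1), then (1.2) converges weakly whenever a common solution exists, the parameters are as in [16], and the NST-condition (I) holds for each family separately. If it has a carousel, this conclusion fails in every infinite-dimensional Hilbert space. For *lacunary* carousels the counterexample uses fixed firmly nonexpansive mappings, which answers the question in [2] negatively with the least possible number of mappings.

The definition of a carousel quantifies over infinite sequences. We show that this is unavoidable: for $N\ge3$, no Borel condition, such as a condition on gaps, densities or series, characterizes the convergent orders.

## 2 Preliminaries

We use $\to$ for strong and $\rightharpoonup$ for weak convergence. For a closed convex set $D$, we denote the metric projection by $P_D$ and the distance function by $d_D$. A *relaxed projection* onto $D$ with *factor* $\vartheta\in(0,1]$ is the mapping $I+\vartheta(P_D-I)$. A mapping $T$ is *firmly nonexpansive* if $2T-I$ is nonexpansive. A mapping $B$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$ for all $x,y$.

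The bifunction $F$ is subject to the usual conditions, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The resolvent $T_r$ of $F$ is then everywhere defined and firmly nonexpansive, and $u_n=T_{r_n}(x_n-r_nBx_n)$ in (1.2). Minty's lemma also holds: $F(w,y)\ge0$ for all $y\in C$ if and only if $F(y,w)\le0$ for all $y\in C$. See [5, 9].

A sequence $\{S_n\}$ of nonexpansive self-mappings of $C$ satisfies the *NST-condition (I)* with a family $\Gamma$ of such mappings if $\bigcap_n\mathrm{Fix}(S_n)=\mathrm{Fix}(\Gamma)\neq\emptyset$ and, for bounded $\{z_n\}\subseteq C$,

$$z_n-S_nz_n\to0\quad\Longrightarrow\quad z_n-Tz_n\to0\ \text{ for all }T\in\Gamma.$$

For a continuous convex $f:H\to\mathbb R$, let $\mathrm{prox}_fx$ be the minimizer of $f+\frac12\|\cdot-x\|^2$. This mapping is firmly nonexpansive. The gradient of $\frac12d_D^2$ is $I-P_D$, and the proximal mapping of $\frac c2d_D^2$ is the relaxed projection with factor $c/(1+c)$; see [3]. If $h$ is convex and differentiable and $p=\mathrm{prox}_{f+h}x$, then $p=\mathrm{prox}_f(x-\nabla h(p))$. Hence

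$$\|\mathrm{prox}_{f+h}x-\mathrm{prox}_fx\|\le\|\nabla h(\mathrm{prox}_{f+h}x)\|.\tag{2.1}$$

We call $1,\dots,N$ *letters*. An *order* is a sequence $\{i(n)\}_{n\ge1}$ in which every letter occurs infinitely often.

**Definition 2.1.** A *carousel* of an order consists of a nonempty set $U$ of letters and sequences $\{j_s\}_{s\ge0}$, $\{k_s\}_{s\ge1}$ in $U$ with two properties.

(C1) Every letter of $U$ equals $k_s$ for infinitely many $s$.

(C2) For every positive integer $L$ there are integers $L\le n_0<n_1<\dots<n_L$ such that, for $s=1,\dots,L$, the order takes the value $k_s$ at least $L$ times on $I_s=[n_{s-1},n_s)$, and takes neither $j_{s-1}$ nor $j_s$ there.

The carousel is *lacunary* if "at least $L$ times" can be replaced by "at least $Ln_{s-1}$ times".

We allow $j_{s-1}=j_s$. By (C2), $k_s\notin\{j_{s-1},j_s\}$, and so (C1) shows that $\{j_s\}$ is not constant. In particular, $|U|\ge3$.

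For example, let exponents denote repetition and consider

$$1^{1!}\,2^{2!}\,3^{3!}\,1^{4!}\,2^{5!}\,3^{6!}\cdots.\tag{2.2}$$

This order has a lacunary carousel with $k_s\equiv s$ and $j_s\equiv s+2\pmod3$.

## 3 Main results

We begin with sufficiency. Assume that $F$ satisfies (A1)–(A4), that $A$ is monotone and $\kappa$-Lipschitz continuous, and that $B$ is $\alpha$-inverse strongly monotone. Let $\{i(n)\}$ be an order. For each letter $i$, assume that the subsequence $\{S_n:i(n)=i\}$ satisfies the NST-condition (I) with a family $\Gamma_i$. The sets

$$\Omega_i=\mathrm{Fix}(\Gamma_i)\cap VI(C,A)\cap GEP(C,F,B)$$

are closed and convex, and we assume that $\Omega=\bigcap_{i=1}^N\Omega_i\neq\emptyset$.

**Theorem 3.1** *Let $\{\lambda_n\}$, $\{r_n\}$ and $\{\beta_n\}$ lie in compact subintervals of $(0,1/\kappa)$, $(0,2\alpha)$ and $(0,1)$, respectively. If the order has no carousel, then the sequences $\{x_n\}$, $\{u_n\}$ and $\{y_n\}$ of (1.2) converge weakly to a point $w\in\Omega$, and $w=\lim_nP_\Omega x_n$.*

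**Proof.** *Step 1. Basic estimates.* Let $z\in\Omega_{i(n)}$. Firm nonexpansiveness of $T_{r_n}$, the extragradient inequality [16, (3.4)] and $S_nz=z$ give

$$\begin{aligned}\|u_n-z\|^2&\le\|x_n-z\|^2-r_n(2\alpha-r_n)\|Bx_n-Bz\|^2-\|x_n-u_n-r_n(Bx_n-Bz)\|^2,\\ \|v_n-z\|^2&\le\|u_n-z\|^2-(1-\lambda_n\kappa)\big(\|u_n-y_n\|^2+\|y_n-v_n\|^2\big),\\ \|x_{n+1}-z\|^2&\le\beta_n\|x_n-z\|^2+(1-\beta_n)\|v_n-z\|^2-\beta_n(1-\beta_n)\|x_n-S_nv_n\|^2.\end{aligned}$$

Summing over $n$ with $z\in\Omega$, we see that $x_n-u_n$, $u_n-y_n$, $y_n-v_n$ and $x_n-S_nv_n$ tend to $0$. For $y\in C$, monotonicity then yields

$$F(y,u_n)\le\langle By,y-u_n\rangle+o(1),\qquad\langle Ay,y-y_n\rangle\ge o(1).$$

By Minty's lemma, all weak cluster points of $\{x_n\}$ lie in $GEP(C,F,B)\cap VI(C,A)$. Together with the NST-condition (I) and the demiclosedness principle, this proves:

(P1) $\|x_{n+1}-z\|\le\|x_n-z\|$ for $z\in\Omega_{i(n)}$;

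(P2) $x_{n+1}-x_n\to0$;

(P3) every weak cluster point of $\{x_n:i(n)=i\}$ lies in $\Omega_i$.

Only these properties are needed to prove weak convergence. After a translation we may assume that $0\in\Omega$. Then $\|x_n\|$ decreases to a limit $\rho$.

*Step 2. Cluster points indexed by times.* Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. A *time* is a sequence $\mathbf t=(t_m)$ of positive integers with $\lim_{\mathcal U}t_m=\infty$. Statements about times are understood to hold for $\mathcal U$-almost all $m$, so any two times are comparable. A quantity depending on $m$ is *infinite* if its limit along $\mathcal U$ is $\infty$. Let $x(\mathbf t)$ be the weak limit of $x_{t_m}$ along $\mathcal U$.

A letter is *abundant* in $[\mathbf s,\mathbf t)$ if its number of occurrences there is infinite. We call $[\mathbf s,\mathbf t)$ a *$U$-interval* if all its abundant letters belong to $U$. Put $\Omega_U=\bigcap_{i\in U}\Omega_i$. For a $U$-interval,

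$$\langle x(\mathbf t)-x(\mathbf s),z\rangle\ge0,\qquad\forall z\in\Omega_U.\tag{3.1}$$

Indeed, steps with letters in $U$ do not increase the distance to $z$. The other steps are bounded in number and their lengths tend to $0$. So (3.1) follows from $\lim_{\mathcal U}\|x_{t_m}-z\|^2=\rho^2-2\langle x(\mathbf t),z\rangle+\|z\|^2$.

Write $a\preceq b$ if $a=b$ or $\|a\|<\|b\|$. This is a partial order on $H$, and

$$\langle b-a,a\rangle\ge0\quad\Longrightarrow\quad\|b-a\|^2\le\|b\|^2-\|a\|^2\quad\Longrightarrow\quad a\preceq b.\tag{3.2}$$

A *$U$-chain* is a sequence of times $\mathbf t_0\le\mathbf t_1\le\cdots$ for which every $[\mathbf t_q,\mathbf t_{q+1})$ is a $U$-interval. We prove the following by induction on $|U|$.

$(*)$ *For every $U$-chain, $x(\mathbf t_0)\preceq x(\mathbf t_1)\preceq\cdots$, and $\{x(\mathbf t_q)\}$ converges strongly.*

For $U=\emptyset$ the sequence is constant, by (P2). Let $U\ne\emptyset$, and assume $(*)$ for its proper subsets.

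*Step 3. Use of the hypothesis on the order.* Starting from a time $\mathbf a_0$, define further times as follows. If $x(\mathbf a_p)\in\Omega_U$, stop. Otherwise consider the letters $j\in U$ with $x(\mathbf a_p)\notin\Omega_j$. Let $l_p$ be the one whose first occurrence from $\mathbf a_p$ on is latest, and let $\mathbf a_{p+1}$ be that occurrence. The definition, (P2) and (P3) give:

(a) $l_p$ does not occur in $[\mathbf a_p,\mathbf a_{p+1})$;

(b) for each $i\in U$, some time $\mathbf t\in[\mathbf a_p,\mathbf a_{p+1}]$ has $x(\mathbf t)\in\Omega_i$;

(c) the distance from $\mathbf a_p$ to the nearest occurrence of $l_p$, on either side, is infinite.

*Claim. If the procedure never stops and $\{\mathbf a_p\}$ is a $U$-chain, then a tail of it is a $U'$-chain for some $U'\subsetneq U$.*

Suppose not. Then each letter of $U$ is abundant in infinitely many $[\mathbf a_p,\mathbf a_{p+1})$. By (c), both $\mathbf a_{p+1}-\mathbf a_p$ and the distance from $\mathbf a_{p+1}$ to the nearest $l_{p+1}$ are infinite. Subtract half of the smaller one, rounded down, from $\mathbf a_{p+1}$, and call the result $\mathbf b_p$. Put

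$$I_{2p+1}=[\mathbf a_p,\mathbf b_p),\qquad I_{2p+2}=[\mathbf b_p,\mathbf a_{p+1}),\qquad j_{2p}=j_{2p+1}=l_p.$$

Each $I_s$ omits $j_{s-1}$ and $j_s$. It has infinite length, so it has an abundant letter, necessarily in $U$. Each letter of $U$ is abundant in infinitely many $I_s$. We can therefore choose $k_s$ abundant in $I_s$ so that (C1) holds. For any $L$, almost every coordinate of $I_1,\dots,I_L$ gives intervals as in (C2). This is a carousel, and the contradiction proves the Claim.

*Step 4. The induction step.* Let $[\mathbf s,\mathbf t)$ be a $U$-interval, and run the procedure from $\mathbf a_0=\mathbf s$. By (a) and the induction hypothesis, the points $x(\mathbf a_p)$ increase for $\preceq$ as long as $\mathbf a_p\le\mathbf t$. There are two cases.

*Case 1: $\mathbf a_p\le\mathbf t<\mathbf a_{p+1}$ for some $p$.* Then $[\mathbf a_p,\mathbf t)$ omits $l_p$, so $x(\mathbf s)\preceq x(\mathbf a_p)\preceq x(\mathbf t)$.

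*Case 2: every $\mathbf a_p$ that is defined satisfies $\mathbf a_p\le\mathbf t$.* We show that there is $g$ with

$$g\in\Omega_U,\qquad x(\mathbf s)\preceq g,\qquad\langle x(\mathbf t)-g,g\rangle\ge0.\tag{3.3}$$

If the procedure stops at $\mathbf a_p$, take $g=x(\mathbf a_p)$ and use (3.1). Otherwise, the Claim and the induction hypothesis show that $x(\mathbf a_p)$ converges strongly to some $g$, and then $x(\mathbf s)\preceq g$. Strong convergence persists when the times from (b) are inserted into the chain, so $g\in\Omega_U$. By (3.1), $\langle x(\mathbf t)-x(\mathbf a_p),g\rangle\ge0$. Letting $p\to\infty$ gives (3.3).

By (3.2), we have $x(\mathbf s)\preceq x(\mathbf t)$ in both cases. This is the first assertion of $(*)$.

Now let $\{\mathbf t_q\}$ be a $U$-chain and put $\ell=\lim_q\|x(\mathbf t_q)\|$. Suppose first that for each $q$ there is $q'>q$ such that $[\mathbf t_q,\mathbf t_{q'})$ falls under Case 2. For the corresponding $g$, (3.1)–(3.3) give

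$$\|x(\mathbf t_{q''})-g\|^2\le\ell^2-\|x(\mathbf t_q)\|^2,\qquad\forall q''\ge q'.$$

Hence $\{x(\mathbf t_q)\}$ is a Cauchy sequence.

Otherwise, for the procedure started at some $\mathbf t_q$, every later $\mathbf t_{q'}$ lies in an interval $[\mathbf a_{p(q')},\mathbf a_{p(q')+1})$. Either $p(q')$ is eventually constant and (a) applies, or $p(q')\to\infty$ and the Claim applies. In both situations a tail of $\{\mathbf t_{q'}\}$ is a $U'$-chain with $U'\subsetneq U$. The induction hypothesis gives convergence, and $(*)$ is proved.

*Step 5. Conclusion.* Let $w,w'$ be weak cluster points of $\{x_n\}$. Choose times $\mathbf s\le\mathbf t\le\mathbf s'$ with $x(\mathbf s)=x(\mathbf s')=w$ and $x(\mathbf t)=w'$. By $(*)$ with $U=\{1,\dots,N\}$, we have $w\preceq w'\preceq w$. Thus $x_n\rightharpoonup w$, and $w\in\Omega$ by (P3). Step 1 gives the same limit for $u_n$ and $y_n$. Finally, $P_\Omega x_n\to w$, as holds for every sequence that is Fejér monotone with respect to $\Omega$ and converges weakly to $w\in\Omega$ [3, Chapter 5]. $\square$

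For the converse, it is enough to take $C=H$, $F=0$ and $A=B=0$.

**Theorem 3.2** *Let $H$ be infinite-dimensional, let $\{\beta_n\}\subset[0,\bar\beta]$ with $\bar\beta<1$, and suppose that the order has a carousel. Then there are convex functions $f_1,\dots,f_N:H\to[0,\infty)$ with nonexpansive gradients and $f_i(0)=0$, numbers $\mu_n\ge1$, and $x_1\in H$ such that*

$$x_{n+1}=\beta_nx_n+(1-\beta_n)\,\mathrm{prox}_{\mu_nf_{i(n)}}x_n\tag{3.4}$$

*does not converge weakly. If the carousel is lacunary, one can take $\mu_n=1$ for all $n$.*

**Proof.** We construct a polygon that tends to $0$ weakly but not strongly. The iterates will repeatedly follow longer initial parts of it, returning each time through a region that is weakly close to $0$.

It suffices to work in one separable space, since the functions can be extended by composing with an orthogonal projection. Let $U,\{j_s\},\{k_s\}$ be the carousel, and put $f_i=0$ for $i\notin U$. We take

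$$H=H_0\oplus\bigoplus_{b\ge1}E_b\oplus\bigoplus_{l\ge1}G_l,\qquad H_0=\ell^2,\quad E_b=\mathbb R^{|U|-1},\quad G_l=\ell^2.$$

In $E_b$, let $\pi_i^b$ ($i\in U$) be the unit vectors of a regular simplex. Thus $\sum_i\pi_i^b=0$ and $\langle\pi_i^b,\pi_j^b\rangle=-1/(|U|-1)$ for $i\ne j$.

*Step 1. The polygon.* The curve $\gamma(\tau)=e^{-\tau^2}\big(\sqrt{2^k/k!}\,\tau^k\big)_{k\ge0}$ in $H_0$ satisfies $\langle\gamma(\tau),\gamma(\tau')\rangle=e^{-(\tau-\tau')^2}$. It tends weakly to $0$ as $\tau\to\infty$. For $b\ge1$, put

$$q_b=\gamma\Big(\sum_{1\le a<b}\frac1a\Big),\qquad\rho_b=\exp\Big(-2\sum_{a\ge b}\frac1{a^2}\Big),\qquad p_b=\rho_bq_b.$$

Let $p_0=0$ and $D_b=p_{b+1}-p_b$. Then $\langle D_b,p_c\rangle>0$ whenever $c\ge\max\{b,1\}$. For $c=b$ this inner product equals $\rho_b^2(e^{1/b^2}-1)$. For $c>b\ge1$ it is positive because $\rho_{b+1}>\rho_b$ and $\langle q_{b+1},q_c\rangle>\langle q_b,q_c\rangle>0$. The case $b=0$ is clear. Hence

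$$m_c=\min\{\langle D_b,z\rangle:0\le b\le c,\ z\in[p_c,p_{c+1}]\}\qquad(c\ge1)$$

satisfies $0<m_c\le\langle p_1,p_c\rangle\le1$, and $m_c\to0$.

Start with $e_0=0$, $s_1=1$ and $\sigma_0=1$. Suppose that $s_b$ and $\sigma_0,\dots,\sigma_{b-1}$ are known, and define

$$\Pi_i^b=3(|U|-1)\sum_{1\le a<b}\frac{\pi_i^a}{\sigma_a},\qquad\Lambda_b=\|\Pi_i^b\|,\qquad\omega_b=\frac{m_b}{\Lambda_b+2}.$$

Choose $s_{b+1}>s_b$ and positive numbers $\eta_s$ ($s_b<s\le s_{b+1}$) with sum $1$ such that $\sum_s\eta_s\Pi_{k_s}^b=0$ and all partial sums of this sum have norm at most $\omega_b/2$.

To do so, use (C1) to take $M$ consecutive groups of indices, on each of which $k_s$ takes every value in $U$. In each group, divide the weight $1/(M|U|)$ among the occurrences of each letter. Every group sums to $0$, so the partial sums have norm at most $\Lambda_b/M$. Any large $M$ will do.

Let $\sigma_b$ be the smallest of $\sigma_{b-1}$, $\omega_b/2$ and these $\eta_s$. Define the vertices of *level $b$* by

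$$e_s=p_b+\sum_{s_b<s'\le s}\eta_{s'}\big(D_b+\Pi^b_{k_{s'}}\big)-\sigma_b\pi^b_{j_s},\qquad s_b\le s<s_{b+1}.$$

This completes the recursion. Note that $\Lambda_b\uparrow\infty$ and $\sigma_b\to0$.

A vertex $e_s$ of level $b$ is a point of $[p_b,p_{b+1}]$ plus a vector of $E_1\oplus\dots\oplus E_b$ of norm at most $\omega_b$. The definitions give

$$\begin{aligned}\langle\Pi_i^c,e_s\rangle&\ge3-\Lambda_b\omega_b\ge2&&\text{if }c>b\text{ and }i\ne j_s,\\ |\langle\Pi_i^c,e_s\rangle|&\le m_b&&\text{if }c\le b.\end{aligned}\tag{3.5}$$

For $s_b<s\le s_{b+1}$, the edge $\Delta_s=e_s-e_{s-1}$ has the form

$$\Delta_s=\eta_s\big(D_b+\Pi_{k_s}^b+\zeta_s\big),\qquad\zeta_s\in E_b\oplus E_{b+1},\quad\|\zeta_s\|\le2.$$

This also holds for $s=1$, with $b=0$, $\eta_1=1$, $\Pi_i^0=0$, $\Lambda_0=0$ and $E_0=\{0\}$.

For $i\in U$, let $K_i$ be the convex hull of $0$ and all $e_s$ with $j_s\ne i$. We need three properties.

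(K1) $\langle\Delta_s,z\rangle\ge0$ for all $z\in K_{k_s}$.

(K2) $\langle\Delta_s,q_c\rangle>0$ for $s\le s_c$.

(K3) If $d\in H_0$, $\|d\|\le1$ and $\varepsilon>0$, then for all large $c$ we have $\langle d+\Pi_i^c,z\rangle\ge-\varepsilon$ for every $i\in U$ and $z\in K_i$.

For (K1), write $\Delta_s$ as above and let $z=e_{s'}$ have level $c$, with $j_{s'}\ne k_s$. If $c<b$, then $\zeta_s\perp z$ and $|\langle D_b,z\rangle|\le2$, so (3.5) applies. If $c\ge b$, then

$$\eta_s^{-1}\langle\Delta_s,z\rangle\ge m_c-(\Lambda_b+2)\omega_c\ge0.$$

Property (K2) follows from $\langle\Delta_s,q_c\rangle=\eta_s\langle D_b,q_c\rangle$.

For (K3), consider a vertex $e_s$ of level $b$ with $j_s\ne i$. By (3.5), the inner product is positive if $b<c$. If $b\ge c$, it is at least $-|\langle d,p_b\rangle|-|\langle d,p_{b+1}\rangle|-m_b$, and this tends to $0$ as $b\to\infty$.

Since $e_{s-1}\in K_{k_s}$, (K1) gives $\langle\Delta_s,e_{s-1}\rangle\ge0$. Also $\Delta_s\neq0$. Thus $a_s=(\|e_s\|^2-\|e_{s-1}\|^2)^{1/2}$ is positive.

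*Step 2. Laps on the unit sphere.* Fix unit vectors $g_l\in G_l$. Lap $l$ depends on an integer $b_l\ge2$, chosen in Step 3. Put $S=s_{b_l}$, so that $\rho_1\le\|e_S\|\le2$. Choose orthonormal vectors $h_1,\dots,h_S\in G_l$ with $\sum_sa_sh_s=\|e_S\|g_l$.

For $s=1,\dots,S$, the $s$th *outward arc* of the lap is

$$\frac1{\|e_S\|}\Big(v+\sqrt{\|e_s\|^2-\|v\|^2}\;h_s+\sum_{s<s'\le S}a_{s'}h_{s'}\Big),\tag{3.6}$$

where $v$ runs along the segment from $e_{s-1}$ to $e_s$. The letters *permitted* on it are those of $U\setminus\{j_{s-1},j_s\}$. If $i$ is permitted, then $v\in K_i$.

These arcs lead from $g_l$ to $e_S/\|e_S\|$. The distance $\chi_l$ from this last point to $q_{b_l}$ is arbitrarily small for large $b_l$. The lap ends with the *return arc*, the quarter circle from $q_{b_l}$ to $g_{l+1}$. All letters of $U$ are permitted on it.

Every arc can be written, together with its unit tangent, as

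$$y(\theta)=o+r(\sin\theta\,u+\cos\theta\,u'),\qquad d(\theta)=\cos\theta\,u-\sin\theta\,u',\qquad\theta_0\le\theta\le\frac\pi2.$$

Here $0\le\theta_0<\pi/2$, the vectors $u,u'$ are orthonormal and orthogonal to $o$, and $\|o\|^2+r^2=1$. For an outward arc, $(u,u')=(\Delta_s/\|\Delta_s\|,h_s)$, and $\theta_0\ge0$ because $\langle\Delta_s,e_{s-1}\rangle\ge0$. For a return arc, $(u,u')=(g_{l+1},q_{b_l})$ and $o=0$.

*Step 3. Half-spaces along the arcs.* We go through the arcs in succession. On each we create finitely many half-spaces containing $0$, called *cuts*, each assigned to a letter. We maintain the following property.

(I) *A cut for $i$ contains in its interior every later arc on which $i$ is permitted.*

There will be a number $\chi_l$ for each lap, a number $\delta$ for each arc, and a number $\varepsilon$ for each stage defined below. Each can be taken arbitrarily small when it is chosen. We arrange that

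$$\sum\chi_l+\sum\delta+(N+2)\sum\varepsilon<\rho_1/8.\tag{3.7}$$

Consider an arc. By (I), we can choose $\delta>0$ so that all points within $\delta$ of it are interior to the finitely many earlier cuts for its permitted letters. Divide $[\theta_0,\pi/2]$ by points $\theta_t$ into $M$ equal parts of length $\phi$, and put

$$z_t=o+(\cos\phi)^t\big(y(\theta_t)-o\big),\qquad d_t=d(\theta_t),\qquad0\le t\le M.$$

Take $M$ so large that the polygon $z_0,\dots,z_M$ lies within $\delta$ of the arc and $\|z_M-y(\pi/2)\|\le\delta$. We have $\|z_t\|\le1$ and

$$z_t=z_{t-1}+\ell_td_t,\quad0<\ell_t\le1,\qquad\langle d_t,z_t\rangle=0,\qquad\langle d_t,z_{t'}\rangle\ge0\quad(t'\ge t).\tag{3.8}$$

Each segment $[z_{t-1},z_t]$ is a *stage*. Choose $\varepsilon\in(0,\ell_t)$ for it, and create the following cuts:

- on the $s$th outward arc, the cut $\{z:\langle d_t,z\rangle\ge-\varepsilon\}$ for the letter $k_s$;
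- on a return arc, the cut $\{z:\langle d_t+\Pi_i^c,z\rangle\ge-\varepsilon\}$ for each $i\in U$.

By (3.8) and the choice of $\delta$, the segment is interior to all cuts of earlier stages for the permitted letters. Here we use that a return arc is orthogonal to all $\Pi_i^c$. For each stage of a return arc, choose $c$ so large that:

1. $\Lambda_c^2\ge|U|$;
2. all points within $|U|/\Lambda_c$ of the segment lie in all earlier cuts;
3. $\langle-\sin\theta_t\,q_{b_l}+\Pi_i^c,v\rangle\ge-\varepsilon\rho_1/2$ for $i\in U$ and $v\in K_i$.

The third condition is possible by (K3). When a new lap $l'$ begins, choose $b_{l'}$ larger than all previous $b_l$, and so large that $\langle q_{b_l},q_{b_{l'}}\rangle$ is smaller than every $\varepsilon$ used so far, for all $l<l'$.

We now check (I). The normal of an outward cut is a nonnegative multiple of $\Delta_s$ minus a multiple of $h_s$. All later arcs are orthogonal to $h_s$. By (K1) and (K2), this normal has nonnegative inner product with every point of a later arc on which $k_s$ is permitted.

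For a return cut, later outward arcs are covered by condition 3, since $\|e_S\|\ge\rho_1$ and every vector $h_s$ of a later lap has $\langle g_{l+1},h_s\rangle\ge0$. Later return arcs are covered by the choice of $b_{l'}$. This proves (I).

*Step 4. Motion within a stage.* Start at $z_{t-1}$ and apply relaxed projections onto the cuts of this stage. We show that all resulting points lie in the earlier cuts for the permitted letters. We also show that they converge to $z_t-\varepsilon d_t$ if each new cut is used infinitely often with factors bounded away from $0$.

On an outward arc, the point moves along the segment towards $z_t-\varepsilon d_t$, so both statements are clear. The point is within $2\varepsilon$ of $z_t$ as soon as the sum of the factors reaches $\log(1/\varepsilon)$.

On a return arc, put $\psi_i(z)=\langle d_t+\Pi_i^c,z\rangle+\varepsilon$. Initially, $\psi_i=\varepsilon-\ell_t<0$ for all $i$. Distinct normals have inner product $1-\Lambda_c^2/(|U|-1)<0$. A relaxed projection adds a nonnegative multiple of one normal, and therefore keeps all $\psi_i\le0$.

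Each point reached has the form $z_{t-1}+\tau d_t+\xi$, where $\tau$ is the sum of the multiples used and $\xi\in\mathrm{span}\{\Pi_i^c:i\in U\}$. A regular simplex with $|U|$ vertices and circumradius $\Lambda_c$ has inradius $\Lambda_c/(|U|-1)$. Hence

$$\frac{\Lambda_c\|\xi\|}{|U|-1}\le\max_i\langle\Pi_i^c,\xi\rangle\le\ell_t-\varepsilon-\tau.\tag{3.9}$$

So $\tau\le\ell_t-\varepsilon$ and $\|\xi\|\le|U|/\Lambda_c$, and condition 2 gives the first statement. Since the multiples have finite sum, the points converge. If every cut is used infinitely often with factors bounded below, all $\psi_i$ vanish at the limit. Averaging over $i$ gives $\tau=\ell_t-\varepsilon$, and then (3.9) gives $\xi=0$.

*Step 5. The functions and the timing.* We now allot consecutive intervals of indices $n$ to the stages. Suppose that a stage with tolerance $\varepsilon$ begins at the index $n^*$. Give its cut for $i$ the weight

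$$\frac\varepsilon R,\qquad\text{where}\quad R=1+\sum_{n<n^*,\ i(n)=i}\mu_n.$$

Define

$$f_i=\frac12\sum_{D\text{ a cut for }i}\mathrm{weight}(D)\,d_D^2.\tag{3.10}$$

The weights sum to less than $1$, so $f_i$ has the properties stated in the theorem. Let $f_{i,n}$ be the part of this sum coming from stages that have begun by the index $n$.

Define a model sequence $\tilde x_n$ as follows. It equals $g_1$ before the first stage. At the first index of each stage it is reset to the starting point $z_{t-1}$ of that stage. Within a stage it follows (3.4), with $f_{i(n),n}$ in place of $f_{i(n)}$.

Suppose that all letters of $U$ occurring during the stage are permitted. By Step 4, the terms of earlier stages vanish at the proximal point computed from the new term alone. Being nonnegative, they do not change that point. Thus a letter without a new cut does not move the model. A letter with a new cut acts as a relaxed projection with factor

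$$(1-\beta_n)\frac{\mu_n\varepsilon}{R+\mu_n\varepsilon}.\tag{3.11}$$

We choose the intervals so that each stage ends within $2\varepsilon$ of $z_t$. Put $\mu_n=1$ unless stated otherwise. On a return arc, all letters of $U$ are permitted and each occurs infinitely often in the order. By Step 4, every sufficiently long interval will do.

For the outward arcs of a lap, let $M$ be the largest number of stages on one arc. Let $Q$ be an integer with

$$Q\ge\frac{2\log(1/\varepsilon)}{(1-\bar\beta)\varepsilon}$$

for all their stages. Both numbers are determined by Step 3 and do not depend on the timing.

Apply (C2) with $L$ larger than $S$, than $(1+Q)^M$, and than the index by which the previous lap can be completed. Prolong the last stage of the previous lap, or the initial waiting period, up to $n_0$. Allot $I_s$ to the $s$th outward arc. By (C2), all letters of $U$ occurring in $I_s$ are permitted.

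In the general case, put $\mu_n=R$ at the occurrences of $k_s$, with $R$ belonging to the current stage. By (3.11), $Q$ occurrences suffice for a stage. The arc therefore needs at most $MQ\le L$ of them.

In the lacunary case, keep $\mu_n=1$. Then $QR$ occurrences suffice for a stage, after which $R$ has become $(1+Q)R$. At the beginning of $I_s$ we have $R\le n_{s-1}$. The arc therefore needs at most $(1+Q)^Mn_{s-1}\le Ln_{s-1}$ occurrences.

In both cases $I_s$ contains enough occurrences. We prolong the last stage of the arc to the end of $I_s$.

*Step 6. Comparison with the true orbit.* Let $V_n$ be the nonexpansive mapping on the right of (3.4), and let $x_1=g_1$. All the mappings involved fix $0$, so $\|\tilde x_n\|\le1$. Also $\|z-P_Dz\|\le\|z\|$ for every cut $D$.

By (2.1), replacing $f_{i(n),n}$ by $f_{i(n)}$ changes the step from $\tilde x_n$ by at most $\mu_n$ times the total weight of the later cuts for $i(n)$. When we sum over $n$, each cut contributes at most its own $\varepsilon$, by the choice of its weight. The resets contribute at most $2\varepsilon$ for each stage, $\delta$ for each arc and $\chi_l$ for each lap. By (3.7),

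$$\sup_n\|x_n-\tilde x_n\|\le\sum_n\|V_n\tilde x_n-\tilde x_{n+1}\|<\rho_1/8.$$

At the start of each lap, $\langle\tilde x_n,q_1\rangle=0$. At the start of its second arc, (3.6) gives $\langle\tilde x_n,q_1\rangle=\rho_1/\|e_S\|\ge\rho_1/2$. Hence $\langle x_n,q_1\rangle$ is infinitely often below $\rho_1/8$ and infinitely often above $3\rho_1/8$. So $\{x_n\}$ does not converge weakly. $\square$

Together, the two theorems give the characterization.

**Corollary 3.3** *Let $H$ be infinite-dimensional.*

*(i) For a given order, the scheme (1.2) converges weakly for all data and parameters allowed in Theorem 3.1 if and only if the order has no carousel.*

*(ii) There are three firmly nonexpansive mappings of $H$ with a common fixed point whose iteration in the order (2.2) does not converge weakly from some starting point.*

*(iii) There are four closed convex subsets of $H$ with a common point such that the successive projections onto them, in some order and from some starting point, do not converge weakly.*

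**Proof.** (i) In Theorem 3.2, take $\beta_n=\frac12$ and $S_n=\mathrm{prox}_{\mu_nf_{i(n)}}$. If $i(n)=i$, then $z-S_nz=\mu_n\nabla f_i(S_nz)$. Therefore

$$\|z-\mathrm{prox}_{f_i}z\|\le\|\nabla f_i(z)\|\le2\|z-S_nz\|.$$

Both proximal mappings fix exactly the minimizers of $f_i$. So the NST-condition (I) holds with $\Gamma_i=\{\mathrm{prox}_{f_i}\}$, which proves necessity. Sufficiency is Theorem 3.1.

(ii) Use Theorem 3.2 with $\beta_n=0$ and $\mu_n=1$.

(iii) By (3.10), the functions $\sqrt{2f_i}$ from (ii) are convex and continuous. In $H\times\mathbb R\cong H$, let $C_1,C_2,C_3$ be their epigraphs and let $C_4=H\times\{0\}$. Then $P_{C_4}P_{C_i}(x,0)=(\mathrm{prox}_{f_i}x,0)$, and (ii) applies. $\square$

For the last result, give $\{1,\dots,N\}^{\mathbb N}$ the product topology. Let $\mathcal G$ be the set of orders without a carousel. Let $\mathcal G_0$ be the set of orders for which $x_{n+1}=T_{i(n)}x_n$ converges weakly for every starting point and all firmly nonexpansive $T_1,\dots,T_N:\ell^2\to\ell^2$ with a common fixed point. Theorem 3.1, with $\beta_n=\frac12$ and $S_n=2T_{i(n)}-I$, gives $\mathcal G\subseteq\mathcal G_0$.

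**Theorem 3.4** *If $N\ge3$, then $\mathcal G$ is a complete coanalytic set, and neither $\mathcal G$ nor $\mathcal G_0$ is Borel.*

**Proof.** Definition 2.1 shows that $\mathcal G$ is coanalytic. The trees on $\mathbb N$ without an infinite branch form a complete coanalytic set, which is not Borel [12, Sections 27 and 32]. It therefore suffices to assign to each tree $\mathcal T$, continuously, an order with two properties. It has a lacunary carousel if $\mathcal T$ has an infinite branch, and it has no carousel otherwise.

Let $a^*$ denote $n^2$ copies of the letter $a$, where $n$ is the position of the first copy. Consider the patterns

$$Y=[2^*][3^*][1^*],\qquad X=[1^*2][1^*][1^*3][1^*],\qquad Z=4\,5\cdots N\,1\,2\,3\,1,$$

where $Z=1231$ if $N=3$. The brackets only mark pieces.

Enumerate the finite sequences $\nu$ of natural numbers, and let $\#\nu\ge1$ be the number of $\nu$. If $\nu^1,\dots,\nu^q$ are the nonempty initial segments of $\nu$, put

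$$W_\nu=YX^{\#\nu^1}YX^{\#\nu^2}\cdots YX^{\#\nu^q}.$$

Going through the enumeration, write $Z$ for each $\nu$, followed by $W_\nu$ if $\nu\in\mathcal T$. The resulting order depends continuously on $\mathcal T$.

Along an infinite branch, the patterns $W_\nu$ are initial parts of one infinite pattern. Let $k_s$ be the starred letter of its $s$th piece. At the successive endpoints of pieces, let $j$ take the values $3,1,2,3$ in $Y$ and $3,3,2,2,3$ in $X$. This is a lacunary carousel.

Conversely, suppose that the order has a carousel. An interval with two occurrences of the same letter $i\ge4$ contains all letters. Hence $U=\{1,2,3\}$. Choose $s_1<s_2<\cdots$ with $k_{s_p}=2$ and with a value $k_s=3$ between any two of them. Take intervals as in (C2), with $L\ge2$.

Any three consecutive positions in their union lie in two adjacent intervals, and these omit a common letter of $U$. So the union contains no factor $123$, and it meets at most one word $W_\nu$.

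Distinct maximal runs of the letter $2$ are separated by both $1$ and $3$. Thus $I_{s_p}$ meets the run $2^*$ of a copy of $Y$, and different $p$ give different copies. Let $X^{\#\nu_p}$ be the power following that copy. If $s_{p+1}\le L$, this power lies in $I_{s_p}\cup\dots\cup I_{s_{p+1}}$. No copy of $X$ fits inside one $I_s$, so

$$\#\nu_p\le s_{p+1}-s_p.$$

As $L$ increases, we obtain arbitrarily long strictly increasing chains $\nu_1,\nu_2,\dots$ in $\mathcal T$. Their $p$th terms range over a finite set independent of $L$. König's lemma gives an infinite chain, and hence an infinite branch. $\square$

**Remark 3.5.** (i) No carousel exists for $N\le2$. Thus Theorem 3.1 contains Theorem 3.2 of [16], as well as the two-mapping theorem of [10] for averaged mappings.

(ii) There is no carousel if, for some $M$, every $M$ consecutive terms of the order contain at least $N-1$ letters. Indeed, an interval $I_s$ with $j_{s-1}\ne j_s$ omits two letters. This covers all orders with bounded gaps. For $N=3$ it covers all orders with bounded run lengths, and deleting repetitions recovers the three-projection theorem of [10]. The order $1\,2\,1^2\,3\,1^3\,2\,1^4\,3\cdots$ has unbounded runs and still has no carousel, since an interval containing two occurrences of $2$ contains every letter.

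(iii) The necessity in Corollary 3.3(i) uses mappings that vary with $n$, as the NST-condition (I) allows. For fixed firmly nonexpansive mappings, our results do not decide the orders that have a carousel but no lacunary one.

(iv) The comparison of norms of weak cluster points in (3.1)–(3.2) follows an idea of Borodin and Kopecká [6]. Guiding an orbit along a curve by small rotations is due to Hundal [11] and is also used in [13, 14]. The Gaussian curve $\gamma$ is taken from Bauschke and Tung [4].
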